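# Exactly When Fair Labels Can Yield Unfair Predictions: Complete Graphical Criteria for Introduced Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal predictor can show a larger gap between groups than the labels it was trained on. Ashurst, Carey, Chiappa and Everitt characterised the causal graphs in which this happens for *some* loss function, and gave a necessary condition for P-admissible losses such as squared error. We give sound and complete criteria for *each* regular loss function and each pair of finite domains for the label and the sensitive attribute. The earlier P-admissible condition turns out not to be sufficient. We also prove a gap theorem. Under P-admissible loss, a graph either never allows an increase in disparity, or allows exactly fair labels to produce a disparity approaching a quarter of the label range. The constant 1/4 is optimal.

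## 1 Introduction

A predictor can be as accurate as its features permit and still treat two groups more unequally than its training labels do. Ashurst et al. (2022) call the excess *introduced total variation* (ITV), and ask which causal graphs allow it to be forced on every optimal predictor.

Their main theorem answers this question when the loss function and all domains may be chosen adversarially. A developer, however, knows which loss will be used, how many groups there are, and whether the label is binary. For losses that elicit the conditional mean, Ashurst et al. prove only a necessary condition. So what is the exact criterion for a given loss and given domains? And when the criterion is met, how large can the disparity be?

We show that regular loss functions fall into two classes (§2), and that all losses in a class have the same criterion. For losses that do not elicit the mean, we obtain the original criterion, with one additional condition when labels are binary (§4.1). For losses that do, two further mechanisms prevent ITV (§3). Features can be deleted one after another without changing the disparity, and the features that remain can have a structure that only shrinks it. Our main result is that there are no other obstructions (§4.2).

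The proof is quantitative. Whenever the P-admissible criterion is met, ITV approaching 1/4 of the label range arises with labels that have no disparity at all, and there is a graph on which this cannot be exceeded. With unrestricted domains, the worst case is either zero or the whole label range. We end with related work (§5) and a discussion (§6).

## 2 Setup

An *SL graph* $\mathcal G$ is a directed acyclic graph containing a sensitive attribute $A$, a label $Y\ne A$, a prediction $\hat Y$, and a childless utility node $U$ with parents $Y$ and $\hat Y$. The parents $\mathbf X$ of $\hat Y$ are the *features*. They may include $A$ and descendants of $Y$, but not $Y$ itself. The only child of $\hat Y$ is $U$. Unobserved common causes are included as nodes. We write $\perp_d$ for d-separation in $\mathcal G$ with $\hat Y$ and $U$ removed.

In a structural causal model (SCM) *compatible* with $\mathcal G$, each node is a function of its parents and independent noise. All nodes other than $\hat Y$ and $U$ have finite domains. We regard $\operatorname{dom}(A)$ and $\operatorname{dom}(Y)$ as given, and the other domains as part of the SCM.

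The two groups being compared are coded $A=0$ and $A=1$. Both have positive probability, and there may be further groups. There are at least two labels, scaled so that the smallest is 0 and the largest is 1. We call $A$ and $Y$ the *endpoints*. An endpoint is *binary* if its domain is $\{0,1\}$.

**Definition 1** (Introduced total variation; Ashurst et al. 2022). Let $\mathrm{ATV}(V)=\mathbb E(V\mid A=1)-\mathbb E(V\mid A=0)$. Then
$$\mathrm{ITV}=|\mathrm{ATV}(\hat Y)|-|\mathrm{ATV}(Y)|.$$

We call the labels *fair* if $\mathrm{ATV}(Y)=0$. A graph *admits an ITV incentive* under a loss if, in some compatible SCM, all optimal predictors have $\mathrm{ITV}>0$.

**Definition 2** (Regular loss). Let $\operatorname{dom}(\hat Y)$ be compact, with $\operatorname{dom}(Y)\subseteq\operatorname{dom}(\hat Y)\subseteq[0,1]$. A real-valued loss $\ell(y,z)$ is *regular* if each $\ell(y,\cdot)$ is continuous with unique minimiser $y$, and distinct predictions $z$ have distinct loss vectors $\ell_z=\ell(\cdot,z)$.

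Zero-one and cost-weighted classification losses are regular, as are squared, absolute, quantile and Huber losses. Cross-entropy has the same optimal predictors as squared error, so our results cover it too.

For a label distribution $\mu$, let $m(\mu)$ be its mean and $\mathrm{Opt}(\mu)$ the set of predictions minimising expected loss. A predictor $\pi$ is optimal exactly when $\pi(x)\in\mathrm{Opt}(P(Y\mid x))$ for every $x$ of positive probability.

**Lemma 1** (Two classes of loss). *A regular loss satisfies exactly one of the following.*

- *It is* P-admissible*: $\mathrm{Opt}(\mu)=\{m(\mu)\}$ for every $\mu$.*
- *It is* distorting*: $\mathrm{Opt}(\mu)=\{b\}$ with $b\ne m(\mu)$ for some $\mu$.*

The proof is in Appendix A. The term P-admissible is due to Miller, Goodman and Smyth (1993).

A feature $W$ is *requisite* if it is d-connected to $Y$ given $\mathbf X\setminus\{W\}$. A node counts as d-connected to itself. We use two known facts.

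- **(F1)** Some optimal predictor depends only on requisite features (Fagiuoli and Zaffalon 1998; Ashurst et al. 2022, Lemma 1).
- **(F2)** If $Y$ is binary, $\hat Y\in[0,1]$ and $\hat Y\perp A\mid Y$, then $\mathrm{ITV}\le0$ (Ashurst et al. 2022, Proposition 1).

In these terms, the main theorem of Ashurst et al. says that an incentive exists for some loss and some domains iff a requisite feature is d-connected to $A$. Their second theorem says that under P-admissible loss one also needs $A\notin\mathbf X$ and $A\not\perp_d Y\mid\mathbf X$.

## 3 Defining Cores and Dialogues

In this section $A\notin\mathbf X$. We first discard features that do not affect the disparity of the conditional mean.

**Definition 3** (Core). Start from $\mathbf K=\mathbf X$. While some $W\in\mathbf K$ satisfies
$$W\perp_d A\mid\mathbf K\setminus\{W\}\qquad\text{or}\qquad W\perp_d Y\mid\mathbf K\setminus\{W\},$$
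delete one such $W$. Any set at which this process stops is a *core*.

**Proposition 1.** *Let $\mathbf K$ be a core. In every compatible SCM,*
$$\mathrm{ATV}(\mathbb E(Y\mid\mathbf X))=\mathrm{ATV}(\mathbb E(Y\mid\mathbf K)).$$
*Moreover, if $A\not\perp_d Y\mid\mathbf X$ then $A\not\perp_d Y\mid\mathbf K$.*

*Proof.* Consider one deletion, from $\mathbf S\cup\{W\}$ to $\mathbf S$, and put $g=\mathbb E(Y\mid\mathbf S,W)$. If $W\perp Y\mid\mathbf S$, then $g=\mathbb E(Y\mid\mathbf S)$. If $W\perp A\mid\mathbf S$, then
$$\mathbb E(g\mid\mathbf S,A)=\mathbb E(g\mid\mathbf S)=\mathbb E(Y\mid\mathbf S).$$
In both cases $g$ and $\mathbb E(Y\mid\mathbf S)$ have the same expectation given $A$.

For the second claim, suppose $A\perp_d Y\mid\mathbf S$. If $W\perp_d A\mid\mathbf S$, then $A\perp_d\{W,Y\}\mid\mathbf S$, and weak union gives $A\perp_d Y\mid\mathbf S,W$. The other case is symmetric. ∎

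The second mechanism arises when each feature in turn reports on just one binary endpoint.

**Definition 4** (Dialogue). A set of features is a *dialogue* if it has an ordering $W_1,\dots,W_n$ in which every $i$ satisfies at least one of the following:

- $A$ is binary and $W_i\perp_d Y\mid A,W_{<i}$;
- $Y$ is binary and $W_i\perp_d A\mid Y,W_{<i}$.

The empty set is always a dialogue. It is the only one if neither endpoint is binary.

**Proposition 2.** *If $\mathbf K$ is a dialogue, then $|\mathrm{ATV}(\mathbb E(Y\mid\mathbf K))|\le|\mathrm{ATV}(Y)|$ in every compatible SCM.*

*Proof.* Suppose first that $A$ is not binary. If $\mathbf K$ is empty, the prediction is constant. Otherwise $Y$ is binary and every step is of the second kind. Then $\mathbf K\perp A\mid Y$ by contraction, and (F2) applies.

Now let $A$ be binary, so that $\mathrm{ATV}(V)=\operatorname{Cov}(A,V)/\operatorname{Var}(A)$. Put $c_i=\operatorname{Cov}(A,Y\mid W_{\le i})$. Replacing $Y$ by $1-Y$ if necessary, assume $c_0\ge0$.

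At step $i$, name the endpoints $E,F$ so that $E$ is binary and $W_i\perp F\mid E,W_{<i}$. Then $\mathbb E(F\mid E,W_{\le i})=\alpha+\beta E$, where $\alpha$ and $\beta$ depend only on $W_{<i}$. Take $\beta=0$ where $W_{<i}$ determines $E$. We get
$$c_{i-1}=\beta\operatorname{Var}(E\mid W_{<i}),\qquad c_i=\beta\operatorname{Var}(E\mid W_{\le i}).$$
If $c_{i-1}\ge0$ almost surely, then $\beta\ge0$. Hence $c_i\ge0$, and $\mathbb E(c_i)\le\mathbb E(c_{i-1})$ by the law of total variance. By induction, $0\le\mathbb E(c_n)\le c_0$. The law of total covariance now gives
$$\operatorname{Cov}(A,\mathbb E(Y\mid\mathbf K))=c_0-\mathbb E(c_n)\in[0,c_0].\qquad∎$$

## 4 Incentives for ITV

We now state the criterion for each class of loss. Soundness is proved here and completeness in the appendices.

### 4.1 Distorting loss functions

**Theorem 1** (Distorting ITV criterion). *Fix the domains of $A$ and $Y$, and any distorting loss. An SL graph admits an ITV incentive iff both of the following hold.*

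1. *Some requisite feature is d-connected to $A$.*
2. *If $Y$ is binary, some requisite feature is d-connected to $A$ given $Y$.*

*Proof.* By (F1), take an optimal predictor that uses only requisite features. If condition 1 fails, then $\hat Y\perp A$, so $\mathrm{ITV}\le0$. If condition 2 fails, then $Y$ is binary and $\hat Y\perp A\mid Y$, so (F2) gives $\mathrm{ITV}\le 0$. Completeness is proved in Appendix C. ∎

With three or more labels, this strengthens the main theorem of Ashurst et al. from some loss and some domains to every distorting loss and all such domains. With binary labels the criterion is strictly more restrictive. For instance, $A\to Y\to V$ with the single feature $V$ meets condition 1 but not condition 2.

### 4.2 P-admissible loss functions

**Theorem 2** (P-admissible ITV criterion). *Fix the domains of $A$ and $Y$, a P-admissible loss, and an SL graph. If $A\notin\mathbf X$, let $\mathbf K$ be any core. The following are equivalent.*

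- *(a) The graph admits an ITV incentive.*
- *(b) $A\notin\mathbf X$, $A\not\perp_d Y\mid\mathbf X$, and $\mathbf K$ is not a dialogue.*
- *(c) For every $\varepsilon>0$, some compatible SCM has fair labels and an optimal predictor with $\mathrm{ITV}>\frac14-\varepsilon$.*

*Condition (b) can be checked in polynomial time. The constant $\frac14$ cannot be increased.*

*Proof.* The optimal predictor is almost surely $\mathbb E(Y\mid\mathbf X)$, so (c) implies (a).

Suppose (b) fails. If $A\in\mathbf X$ or $A\perp_d Y\mid\mathbf X$, then $\hat Y=\mathbb E(Y\mid\mathbf X,A)$ and so $\mathrm{ITV}=0$, as Ashurst et al. observed. Otherwise $\mathbf K$ is a dialogue, and Propositions 1 and 2 give $\mathrm{ITV}\le0$. Thus (a) implies (b).

Appendix D shows that (b) implies (c), and gives the algorithm. Appendix E exhibits a graph that satisfies (b) and always has $\mathrm{ITV}\le\frac14$. ∎

Ashurst et al. leave the domains free, and call a loss P-admissible in a particular SCM whenever the conditional mean is optimal there. In that setting the answer is simpler, and the worst case is all or nothing.

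**Corollary 1** (Unrestricted domains). *An SL graph is compatible with some SCM and loss in which the conditional mean is optimal and all optimal predictors have $\mathrm{ITV}>0$ iff $A\notin\mathbf X$, $A\not\perp_d Y\mid\mathbf X$, and a core is nonempty. In that case ITV can be made arbitrarily close to 1 under squared error, with fair labels and at most three values for each endpoint.*

Necessity follows from the argument above, which concerns only the conditional mean. Sufficiency is proved in Appendix D.

**Example: An empty core.** Let the features be $W$ and $C$, let $S$ and $T$ be unobserved, and take the edges
$$W\to A\leftarrow S\to Y\leftarrow T\to C\leftarrow W.$$
The feature $W$ is adjacent to $A$, and is requisite through $W\to C\leftarrow T\to Y$. The path $A\leftarrow S\to Y$ is open given the features. So every condition of Ashurst et al. holds.

However, $C\perp_d A\mid W$ and $W\perp_d Y$, so we may delete $C$ and then $W$. By Proposition 1, $\mathrm{ATV}(\mathbb E(Y\mid W,C))=0$ in every compatible SCM. The converse of their P-admissible theorem is therefore false, whatever the domains.

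**Example: Degree and interview.** Group membership $A$ affects a candidate's degree $D$ and suitability $Y$. An interview score $T$ depends on $D$ and $Y$. The features are $D$ and $T$, and neither can be deleted.

Here $D\perp_d Y\mid A$ and $T\perp_d A\mid Y,D$. With two groups and binary labels the core is a dialogue, so squared error never introduces variation. With a third group or a third label value it is not a dialogue, and fair labels can yield unfair predictions. Under any distorting loss, an incentive exists already in the binary case.

## 5 Related Work

**Introduced disparity.** The closest work is Ashurst et al. (2022), whose framework we use. Plečko and Bareinboim (2024) decompose the disparity of a thresholded score into inherited and introduced parts. They work in a fixed cluster graph in which the predictor observes $A$. Pfohl et al. (2025) use causal graphs to give sufficient conditions for Bayes-optimal predictors to satisfy criteria such as sufficiency. We know of no earlier complete ITV criterion for P-admissible losses or for prescribed domains.

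**Covariate selection and collapsibility.** Deleting variables that are irrelevant to either of two endpoints is an idea from confounder selection (Robins 1997; de Luna, Waernbaum and Richardson 2011; see Guo, Lundborg and Zhao 2022). There the outcome step also conditions on the treatment, whereas ours does not. Orderings like those in Definition 4, without the restriction to binary endpoints, appear in work on collapsibility of odds ratios (Didelez, Kreiner and Keiding 2010; Bareinboim and Pearl 2012). Proposition 2 is related to formulas for conditional covariance on trees (Allen and O'Donnell 2014) and in linear path diagrams (Peña 2020). Our contribution is to show that these two mechanisms, together with the earlier conditions, account for every graph without an incentive.

**Completeness constructions.** Passing a masked value along a chain of colliders is a standard device (see Everitt et al. 2021). Ashurst et al. use it too, and handle overlapping paths with tuple-valued nodes. We adopt both devices.

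## 6 Discussion

**Applicability of the criteria.** Both criteria need only the graph, the class of the loss, and whether each endpoint is binary. Since they are complete, no further incentive can be excluded using this information alone.

**Limitations.** The results concern optimal predictors and worst-case SCMs. Several constructions use a rare group, and they give many values to nodes other than $A$ and $Y$. Under distorting losses the labels cannot always be taken to be fair: in $Y\leftarrow A\to V$ with binary endpoints and feature $V$, fair labels make a constant predictor optimal. We do not determine the exact worst-case ITV of every graph with fixed domains, and we do not treat path-specific effects.

**Findings.**

- **Only one property of a regular loss affects the criterion:** whether it elicits the mean.
- **Domain sizes matter.** A third group or label value can create an incentive without any change to the graph.
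- **Fair labels offer no extra graphical protection under P-admissible loss.** Any graph that admits an incentive admits a large one with exactly fair labels.

## Appendix A: Proof for the Two Classes of Loss

*Proof of Lemma 1.* We use the concavity of the Bayes risk, as in the theory of scoring rules (Savage 1971). Extend $m$ and $\mathrm{Opt}$ to nonzero nonnegative vectors by normalising.

The function $\mu\mapsto\min_z\langle\mu,\ell_z\rangle$ is concave, so it is differentiable on a dense subset of the positive orthant. Every $z\in\mathrm{Opt}(\mu)$ gives a supergradient $\ell_z$. Since loss vectors are distinct, $\mathrm{Opt}(\mu)$ is a singleton on this dense set.

Suppose the loss is not distorting. Then $m(\mu)\in\mathrm{Opt}(\mu)$ on the dense set, and hence for every $\mu$ by continuity and compactness. It remains to show that any $z\in\mathrm{Opt}(\mu)$ equals $m(\mu)$.

First let $\mu$ have full support. Put $d=\ell_z-\ell_{m(\mu)}$, and $z_t=m(\mu-td)$ for small $t>0$. Optimality gives
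$$\langle\mu-td,\ell_z-\ell_{z_t}\rangle\ge0\ge\langle\mu,\ell_z-\ell_{z_t}\rangle,$$
so $\langle d,\ell_z-\ell_{z_t}\rangle\le0$. Letting $t\to0$ gives $d=0$, and so $z=m(\mu)$.

For general $\mu$, choose $\nu$ with mean $z$ and $\mathrm{Opt}(\nu)=\{z\}$. A full-support distribution works if $0<z<1$, and a point mass works otherwise. As $z$ is optimal for both $\mu$ and $\nu$,
$$\mathrm{Opt}\big(\tfrac{\mu+\nu}2\big)=\mathrm{Opt}(\mu)\cap\mathrm{Opt}(\nu)=\{z\}.$$
This set contains $(m(\mu)+z)/2$, so $z=m(\mu)$. ∎

## Appendix B: Projections and Patterns

### B.1 Background

Let $\mathbf K\subseteq\mathbf X\setminus\{A\}$ and $\mathbf O=\mathbf K\cup\{A,Y\}$. The *latent projection* $\mathcal H$ is the graph on $\mathbf O$ with the following edges between distinct nodes.

- It has $u\to v$ if $\mathcal G$ has a directed path from $u$ to $v$ with no interior node in $\mathbf O$.
- It has $u\leftrightarrow v$ if $\mathcal G$ has a path $u\leftarrow\cdots\leftarrow s\to\cdots\to v$ with no interior node in $\mathbf O$.

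A pair of nodes may carry both kinds of edge, and $\mathcal H$ has no directed cycle. We write $u\ast\!\!\to v$ for either kind of edge with an arrowhead at $v$, and $u\sim v$ for any edge. Each node is its own ancestor.

Walks may repeat nodes. An interior occurrence of a node is a *collider* if both adjoining edges have arrowheads at it. A *trek* is a walk without colliders. A walk is *open* given $\mathbf S$ if its colliders are in $\mathbf S$ and its other interior occurrences are not.

For distinct $u,v\in\mathbf O$ and $\mathbf S\subseteq\mathbf O\setminus\{u,v\}$, we have $u\not\perp_d v\mid\mathbf S$ iff $\mathcal H$ has a walk from $u$ to $v$ that is open given $\mathbf S$ (Verma and Pearl 1990; Koster 2002; Richardson et al. 2023). By shortening the walk, we always assume that $u$ and $v$ do not occur in its interior. Every node on it is an ancestor of $\{u,v\}\cup\mathbf S$.

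### B.2 Building models

In a *model on $\mathcal H$*, each bidirected edge carries an independent finite random variable, its *key*. Each node is a function of its parents, its incident keys and private noise.

**Lemma 2.** *The law of any model on $\mathcal H$ is the marginal on $\mathbf O$ of an SCM compatible with $\mathcal G$.*

*Proof.* Fix a witnessing path in $\mathcal G$ for each edge of $\mathcal H$. Give each node outside $\mathbf O$ one coordinate for each chosen path through it. On the path for $u\to v$, these coordinates copy $u$. On the path for $u\leftrightarrow v$, the source draws the key and the other coordinates copy it. Each node of $\mathbf O$ then receives all the inputs it needs. ∎

In the constructions below, each occurrence of a feature has its own coordinate, and each use of a bidirected edge has its own independent key. Thus repeated features do not interfere with each other. Unused nodes of $\mathbf K$ are constant. We need three devices.

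**Reading.** If $u\ast\!\!\to v$, then $u$ can take a fresh random value that $v$ reads. For a bidirected edge, this value is the key.

**Treks.** Any finite Markov chain can be realised along a trek. Indeed, the directed edges of a trek all point away from one node or from one bidirected edge. Draw the value at that node, or the pair of values at that edge, and then sample outwards. In particular, a trek can carry a single common value. An end at which the trek has an arrowhead may read this value without adopting it.

**Gates.** Consider $C_1\leftrightarrow\cdots\leftrightarrow C_k$ with $k\ge1$, where $C_1$ reads a bit $B$ and $C_k$ reads $T\in\mathbb Z_n$. Let $T_1,\dots,T_{k-1}$ be uniform keys in $\mathbb Z_n$ on the successive edges, and let $T_k=T$. Set
$$C_1=(B,(1-B)T_1),\qquad C_j=T_j-T_{j-1}\quad(2\le j\le k).$$
Given $(B,T)$, the vector $(C_2,\dots,C_k)$ is uniform. So, apart from independent noise, these features reveal $B$, reveal $T$ when $B=0$, and reveal nothing more when $B=1$.

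### B.3 Six patterns

Let $\{E,F\}=\{A,Y\}$, let $k\ge1$, and let $V,W,C_j$ be nodes of $\mathbf K$, not necessarily distinct. A *chain at $E$* is a trek $F\sim E\sim V$. A *modulator at $E$* is a walk $F\ast\!\!\to E\leftarrow\!\!\ast\,W$.

- **P1:** a walk $A\ast\!\!\to C_1\leftrightarrow\cdots\leftrightarrow C_k\leftarrow\!\!\ast\,Y$.
- **P2:** an edge $A\sim Y$, and a trek from $A$ to $Y$ whose interior is nonempty and lies in $\mathbf K$.
- **P3($E$):** a modulator at $E$, and an edge $E\to V$.
- **P4($E$):** edges $W\ast\!\!\to E\to F$ and $E\leftrightarrow F$.
- **P5($E$):** a walk $E\leftarrow\!\!\ast\,W\ast\!\!\to C_1\leftrightarrow\cdots\leftrightarrow C_k\leftarrow\!\!\ast\,F\ast\!\!\to E$, on which $W$ and $F$ are non-colliders.
- **P6($E$):** a chain at $E$, where $E$ is not binary.

**Lemma 3.** *If $\mathcal H$ contains one of these patterns, there are models on $\mathcal H$ with fair labels in which $|\mathrm{ATV}(\mathbb E(Y\mid\mathbf K))|$ approaches the following value.*

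| Pattern | Value |
|---|---|
| P1, P2, P4($Y$), P6($A$) | $1$ |
| P6($Y$), for any label $0<t<1$ | $\max(t,1-t)$ |
| P3($Y$), P5($A$), P5($Y$) | $1/2$ |
| P3($A$), P4($A$) | $1/4$ |

*For P3($Y$), P4($Y$) and P6($Y$), the same holds under any regular loss, uniformly over the optimal predictors based on $\mathbf K$.*

*Proof.* Write $\hat Y$ for the optimal prediction based on $\mathbf K$, and $\oplus$ for addition modulo 2. We use small parameters $\eta,\delta>0$. All limits below are as $\eta\to0$, after which we let $\delta\to0$.

Under a regular loss, if label distributions converge to the point mass at $y$, then all their optimal predictions converge to $y$. This follows from compactness, continuity and uniqueness of the minimiser. The arguments for P3($Y$), P4($Y$) and P6($Y$) use only this fact about the loss.

*P1.* Let $A\sim\mathrm{Bern}(\eta)$ and $Y\sim\mathrm{Bern}(\delta)$ be independent, read by $C_1$ and $C_k$ respectively. Put $T_0=A$ and $T_k=Y$, use uniform bits $T_1,\dots,T_{k-1}$ as keys, and set $C_j=T_{j-1}\oplus T_j$. Apart from independent noise, the features reveal exactly $Z=A\oplus Y$. Hence $\hat Y\to Z$, and $\mathrm{ATV}(\hat Y)\to1-2\delta$.

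*P2.* We realise the same law of $(A,Y,Z)$, with the interior of the trek equal to $Z$. A trek either is directed or has arrowheads at both ends.

If it is directed from $F$ to $E$, then the edge between the endpoints is $F\ast\!\!\to E$, by acyclicity. Draw $F$, then $Z$ given $F$, then $E$ given $(F,Z)$.

Otherwise both endpoints read $Z$. If the edge is $F\to E$, draw $F$ given $Z$ and then $E$ given $(F,Z)$. If it is bidirected, let its key hold one sample of $(A,Y)$ given $Z=z$ for each $z$. Both endpoints use the sample indexed by $Z$.

*P3($Y$).* Let $A\sim\mathrm{Bern}(\eta)$, let $W$ be an independent uniform bit, and set $Y=A\oplus W$. Then $Y\perp A$. Let $V=\max(Y,N)$, with private noise $N\sim\mathrm{Bern}(\delta)$. The posterior of $Y$ tends to the point mass at $WV$. Since $\mathbb E(WV\mid A=0)=1/2$ and $\mathbb E(WV\mid A=1)=\delta/2$, we get $|\mathrm{ATV}(\hat Y)|\to(1-\delta)/2$.

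*P3($A$).* Let $Y$ be a uniform bit, and let $W\sim\mathrm{Bern}(\eta)$ be independent of it. If $W=1$, set $A=Y$. If $W=0$, set $A=(1-Y)M$, with private noise $M\sim\mathrm{Bern}(\eta/(1-\eta))$. Then $P(A=1\mid Y)=\eta$, so $Y\perp A$.

Let $V=\max(A,N)$ with $N\sim\mathrm{Bern}(\delta)$. Given $A=1$, we have $V=1$ and $W$ uniform. Also
$$\mathbb E(Y\mid W=1,V=1)=\frac1{1+\delta},\qquad \mathbb E(Y\mid W=0,V=1)\to\frac12.$$
As $\mathbb E(\hat Y)=1/2$ and $P(A=1)=\eta$, we have $\mathbb E(\hat Y\mid A=0)\to1/2$. Thus $\mathrm{ATV}(\hat Y)\to\frac1{2(1+\delta)}-\frac14$.

*P4($Y$).* Let $W\sim\mathrm{Bern}(\delta)$, let the key on $A\leftrightarrow Y$ be $S\sim\mathrm{Bern}(\eta)$, and set $Y=W\oplus S$. Put $s_y=P(S=1\mid Y=y)>0$. Set $A=0$ if $S=0$. If $S=1$, draw $A\sim\mathrm{Bern}(\min(s_0,s_1)/s_Y)$. Then $P(A=1\mid Y)=\min(s_0,s_1)\le\eta$, so $Y\perp A$.

The posterior of $Y$ tends to the point mass at $W$. Given $A=1$ we have $W=1-Y$, so $\mathbb E(W\mid A=1)\to1-\delta$. Also $\mathbb E(W\mid A=0)\to\delta$. Hence $\mathrm{ATV}(\hat Y)\to1-2\delta$.

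*P4($A$).* Let $W$ be a uniform bit, and let the key on $A\leftrightarrow Y$ be a pair $(S,S')$ of independent uniform bits. Set $A=W$ if $S=0$ and $A=S'$ otherwise. Set $Y=A\oplus S$. As $S$ is uniform and independent of $A$, we have $Y\perp A$. Here $\hat Y=\frac14+\frac W2$ and $\mathrm{ATV}(W)=\frac12$, so $\mathrm{ATV}(\hat Y)=\frac14$.

*P5($E$).* The trek through $W$ supplies a uniform bit $B$ to $E$ and $C_1$. The trek through $F$ makes $F$ an independent uniform bit, read by $C_k$ and $E$. Set $E=F\oplus B$, and use a gate with $T=F$. Then $A$ and $Y$ are independent uniform bits, and $B\perp A$. If $B=0$ then $\hat Y=Y=A$, and otherwise $\hat Y=\frac12$. So $\mathrm{ATV}(\hat Y)=\frac12$.

*P6($Y$).* Realise the following Markov chain along the trek. Let $A\sim\mathrm{Bern}(\eta)$. Let $Y\sim\mathrm{Bern}(t)$ if $A=0$, and $Y=t$ if $A=1$, so that the labels are fair. Let $V=Y$ if $Y\in\{0,1\}$. If $Y=t$, let $V$ be a fixed element of $\{0,1\}$ farthest from $t$. The posterior of $Y$ tends to the point mass at $V$, so $|\mathrm{ATV}(\hat Y)|\to\max(t,1-t)$.

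*P6($A$).* Give groups 0 and 1 probability $\eta$ each, and give the remaining mass to a third group. Let $Y$ indicate the third group, and let $V$ indicate $A\ne0$. This is a Markov chain. Both compared groups have label 0. The prediction is 0 in group 0, and tends to 1 in group 1. ∎

## Appendix C: Proof for Distorting Losses

*Proof of completeness in Theorem 1.* Take $\mathbf K=\mathbf X\setminus\{A\}$, and fix $\mu$ with $\mathrm{Opt}(\mu)=\{b\}$ and $b\ne m(\mu)$. By Lemma 2, it suffices to construct a model on $\mathcal H$.

*Case 1: There is a walk from $A$ to $Y$, with nonempty interior lying in $\mathbf K$, on which every non-collider precedes every collider.*

Let $A$ be a uniform bit, and let $Y\sim\mu$ be independent of it. We arrange that the features reveal $A$, and reveal $Y$ only when $A=0$. If the walk is a trek, give its interior nodes the value $(A,(1-A)Y)$, which defines a Markov chain. Otherwise, carry $A$ along the initial trek to the first collider. Then use a gate with $B=A$ and with $T$ encoding $Y$.

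Every optimal predictor outputs $Y$ in group 0 and $b$ in group 1. So $\mathrm{ITV}=|b-m(\mu)|>0$.

*Case 2: $A\sim Y$, and either $A\in\mathbf X$ or there is a chain at $A$.*

In this case any law of $(A,Y)$ can be realised with features that reveal exactly $A$. Let $y^*=0$ if $b>m(\mu)$, and $y^*=1$ otherwise. Let $A$ be a uniform bit, with $Y\sim\mu$ in group 0 and $Y=y^*$ in group 1. Every optimal predictor has
$$\mathrm{ITV}=|b-y^*|-|m(\mu)-y^*|=|b-m(\mu)|>0.$$

*Case 3: Neither of the above.*

Let $W$ be requisite, and take a walk from $W$ to $Y$ that is open given $\mathbf X\setminus\{W\}$. We claim that $A$ does not occur on it. Otherwise, the part from the last occurrence of $A$ to $Y$ has only colliders in its interior. As Case 1 fails, this part is a single edge. As Case 2 fails, $A\notin\mathbf X$, so this occurrence of $A$ is an interior non-collider. Its predecessor lies in $\mathbf K$, which gives a chain at $A$ and contradicts the failure of Case 2.

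Thus every requisite feature lies in $\mathbf K$, and is joined to $Y$ by a walk whose interior consists of colliders in $\mathbf K$. Consequently no trek from $A$ to a requisite feature has its interior in $\mathbf K$, since joining the two walks would give Case 1.

Condition 1 supplies a trek from $A$ to a requisite feature, which must therefore visit $Y$. As Case 1 fails, its first visit is at the first step. The next node is some $V\in\mathbf K$. We obtain a chain $A\sim Y\sim V$. As Case 2 fails, $A\notin\mathbf X$, and so $\mathbf K=\mathbf X$. If $Y$ is not binary, this chain is P6($Y$).

If $Y$ is binary, condition 2 supplies a walk from $A$ to a requisite feature whose colliders are exactly its occurrences of $Y$. For the same reasons, it visits $Y$ at the first step. So there is a modulator $A\ast\!\!\to Y\leftarrow\!\!\ast\,W$. In the chain found above, $Y$ is a non-collider, so $Y\to V$ or $Y\to A$. The first gives P3($Y$). The second forces the edge $A\ast\!\!\to Y$ to be bidirected, and gives P4($Y$).

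For each of these three patterns, Lemma 3 gives a model in which all optimal predictors have $\mathrm{ITV}>0$. ∎

## Appendix D: Proof for P-admissible Losses

Let $\mathbf K$ be a core and $\mathcal H$ the corresponding projection. Call an ordering of $\mathbf K$ *canonical* if it respects ancestry in $\mathcal H$ and lists the ancestors of $\{A,Y\}$ first.

**Lemma 4.** *Suppose $A\not\perp_d Y\mid\mathbf K$ and $\mathcal H$ contains none of P1–P6. Then every canonical ordering satisfies Definition 4.*

*Proof.* A walk from $A$ to $Y$ that is open given $\mathbf K$ has only colliders in its interior. Since P1 is absent, $A\sim Y$.

*Step 1: There is no modulator.*

First observe that an endpoint $E$ with a modulator has no children. A child in $\mathbf K$ would give P3($E$). An edge $E\to F$ would force the edge $F\ast\!\!\to E$ to be bidirected, and give P4($E$).

Now suppose that $F\ast\!\!\to E\leftarrow\!\!\ast\,W$. Since $\mathbf K$ is a core, some walk from $W$ to $F$ is open given $\mathbf K\setminus\{W\}$. The childless node $E$ cannot occur on it, as it would be a collider outside the conditioning set. So its interior consists of colliders $C_1,\dots,C_k\in\mathbf K$. Prefix the edge $E\leftarrow\!\!\ast\,W$ to obtain a walk $\omega$ from $E$ to $F$.

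Since P1 is absent, $W$ is a non-collider on $\omega$. Since P2 is absent, $k\ge1$. Since P5($E$) is absent, $F$ is a collider between the last edge of $\omega$ and the edge $F\ast\!\!\to E$. So there is also a modulator at $F$, and both endpoints are childless.

By the argument just used for $W$, every $V\in\mathbf K$ is now joined to each endpoint by a walk whose interior consists of colliders in $\mathbf K$. If $V$ had no child, joining these two walks would give P1. Hence every node of $\mathbf K$ has a child. By acyclicity, every node of $\mathbf K$ is an ancestor of $E$ or of $F$.

Let $u$ be the last node on $\omega$ that is an ancestor of $E$. Then $u\ne F$, and the next node $v$ is an ancestor of $F$. The directed paths from $u$ to $E$ and from $v$ to $F$, together with the edge $u\sim v$, form a trek between the endpoints. Its interior lies in $\mathbf K$ because both endpoints are childless. It is nonempty because $E$ and $F$ are not consecutive on $\omega$. This is P2, a contradiction.

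Step 1 has the following consequence.

> (∗) Any endpoint adjacent to a node of $\mathbf K$ is binary.

Indeed, that edge and the edge $A\sim Y$ do not form a modulator, so they form a chain, and P6 is absent.

Now fix a canonical ordering $W_1,\dots,W_n$.

*Step 2: $W_i$ is an ancestor of an endpoint.*

Then some endpoint $F$ has a parent in $\mathbf K$, and $F$ is binary by (∗). As there is no modulator at $F$, the only edge between the endpoints is $F\to E$. As there is no modulator at $E$, no other edge has an arrowhead at $E$. Every ancestor of an endpoint is an ancestor of $E$, so none is a child of $E$.

Thus, among the ancestors of $\{A,Y\}$, the only edge at $E$ is $F\to E$. A walk from $W_i$ to $E$ that is open given $F,W_{<i}$ stays among these ancestors. It must therefore pass through $F$ as a non-collider, which is impossible. Hence $W_i\perp_d E\mid F,W_{<i}$, as required.

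*Step 3: $W_i$ is not an ancestor of an endpoint.*

The set $\mathbf S=\{A,Y,W_1,\dots,W_i\}$ contains all its ancestors, and $W_i$ has no child in $\mathbf S$. Say that $W_i$ *reports on* the endpoint $E$ if $W_i\not\perp_d E\mid\mathbf S\setminus\{W_i,E\}$. An open walk witnessing this lies in $\mathbf S$, so all its interior nodes are colliders.

The other endpoint $F$ does not occur on this walk. Otherwise, the part from its last occurrence to $E$ would be either P1 or a single edge. In the latter case the collider $F$ would give a modulator. So the interior of the walk lies in $\mathbf K$.

It follows that $W_i$ cannot report on both endpoints. The two walks would both have arrowheads at $W_i$, and would join to form P1.

If $W_i$ reports on $E$ only, then $E$ is binary by (∗), and $W_i\perp_d F\mid E,W_{<i}$, as required. If it reports on neither endpoint, then both separations in Definition 4 hold, and we only need some endpoint to be binary. Since $W_i$ belongs to a core, some walk joins it to $A$. So some endpoint is adjacent to a node of $\mathbf K$, and (∗) applies. ∎

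*Proof of completeness in Theorem 2.* Assume (b). By Proposition 1, $A\not\perp_d Y\mid\mathbf K$. By Lemma 4, $\mathcal H$ contains a pattern. Lemmas 2 and 3 give a compatible SCM with fair labels and $|\mathrm{ATV}(\mathbb E(Y\mid\mathbf K))|>\frac14-\varepsilon$. In this SCM, features outside $\mathbf K$ may carry keys or copied values. By Proposition 1, observing them does not change the disparity. This proves (c).

For the algorithm, first check that $A\notin\mathbf X$ and $A\not\perp_d Y\mid\mathbf X$. Then compute a core using $O(|\mathbf X|^2)$ d-separation tests, and test one canonical ordering. If it satisfies Definition 4, then (b) fails. If it does not, then $\mathcal H$ contains a pattern by Lemma 4. So (c) holds as above, and hence so does (b). ∎

*Proof of sufficiency in Corollary 1.* Take three groups, labels $\{0,t,1\}$ and squared error. A nonempty core is then not a dialogue, so $\mathcal H$ contains a pattern. Each of P3, P4 and P5 contains a chain at an endpoint, and neither endpoint is binary. Hence $\mathcal H$ contains P1, P2 or P6. Apply Lemmas 2 and 3 and Proposition 1 as above, and let $t\to0$. ∎

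## Appendix E: Proof that 1/4 Is Optimal

Take binary endpoints, edges $Y\to A\leftarrow W$ and $A\to V$, and features $W$ and $V$. Neither feature can be deleted, and the graph is P3($A$). It therefore satisfies the conditions of Theorem 2.

**Proposition 3.** *In every SCM compatible with this graph, $\hat Y=\mathbb E(Y\mid W,V)$ has $\mathrm{ITV}\le\frac14$.*

*Proof.* Put $p=P(A=1)$ and $q=P(Y=1)$. We may assume $0<q<1$. For each value $w$ of positive probability, put
$$\lambda_w=P(w),\qquad r_w=P(A=1\mid w),\qquad c_w=\operatorname{Cov}(A,Y\mid w).$$
Since $W\perp Y$, nonnegativity of $P(A,Y\mid w)$ amounts to
$$-\min\{r_wq,\,(1-r_w)(1-q)\}\le c_w\le\min\{r_w(1-q),\,(1-r_w)q\}.\tag{1}$$

Let $\alpha_v=P(v\mid A=1)$ and $\beta_v=P(v\mid A=0)$. For $0<r<1$, define
$$h(r)=\sum_{v:\,\alpha_v\beta_v>0}\frac{\alpha_v\beta_v}{r\alpha_v+(1-r)\beta_v}.$$
If $A\sim\mathrm{Bern}(r)$ is passed through this channel, then $\mathbb E\operatorname{Var}(A\mid V)=r(1-r)h(r)$. So $0\le h\le1$. Each term of $rh(r)$ is nondecreasing in $r$, and therefore
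$$h(r)-h(s)\le1-r/s\qquad\text{for }r\le s.\tag{2}$$

We have $V\perp Y\mid A,W$, so the calculation in Proposition 2 shows that the expectation of $\operatorname{Cov}(A,Y\mid W,V)$ given $W=w$ is $c_wh(r_w)$. Omitting terms with $c_w=0$, we obtain
$$D:=\operatorname{Cov}(A,Y)=\sum_w\lambda_wc_w,\qquad N:=\operatorname{Cov}(A,\hat Y)=\sum_w\lambda_wc_w(1-h(r_w)).$$
We must show that $|N|-|D|\le p(1-p)/4$, where $p=\sum_w\lambda_wr_w$.

*Reduction to two values.* Shrink the $c_w$ that have the sign of $D$ towards zero until $D=0$. This preserves (1) and $p$, and changes $N$ by at most the original $|D|$. So it suffices to prove $|N|\le p(1-p)/4$ when $D=0$.

Now $\lambda$ is a mixture of distributions on at most two points, each giving $c_w$ mean zero. As $N$ is linear in $\lambda$ and $p(1-p)$ is concave, we may assume that $\lambda$ is one of these. Unless $N=0$, its support consists of two values, labelled $+$ and $-$, with
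$$\gamma:=\lambda_+c_+=-\lambda_-c_->0.$$
Flipping $Y$ changes the sign of $N$, so assume $N\ge0$. Flipping both $A$ and $Y$ preserves $N$, $p(1-p)$ and each $c_w$, and replaces $r_w$ by $1-r_w$. So we may also assume that $r:=r_-\le s:=r_+$. Then $N=\gamma(h(r)-h(s))$.

*The bound.* By (1),
$$\lambda_-r\ge\frac\gamma q,\qquad \lambda_+s\ge\frac\gamma{1-q},\qquad \lambda_+(1-s)\ge\frac\gamma q.$$
Let $t=\max(q,s)$. The first two inequalities give $p\ge\gamma/(q(1-q))$. The first and third give $p\ge\gamma/(q(1-s))$ and $1-p\ge\gamma/(qr)$. Hence
$$\frac\gamma p\le q(1-t)\le t(1-t),\qquad \frac\gamma{1-p}\le qr\le tr.$$
Combining these with (2),
$$\frac N{p(1-p)}=\big(h(r)-h(s)\big)\Big(\frac\gamma p+\frac\gamma{1-p}\Big)\le\Big(1-\frac rt\Big)\,t\,(1-t+r)=(t-r)\big(1-(t-r)\big)\le\frac14.\qquad∎$$
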